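# Relative error regression with infinite variance: from stable to normal limits as the dimension grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least product relative error (LPRE) estimator for the multiplicative regression model is studied without a finite error variance. The covariates are sub-Gaussian and satisfy mild nondegeneracy conditions, the errors may be heteroscedastic, and $n/p$ grows faster than every power of $\log n$. When the error and its reciprocal have equal conditional means and a moment of order above one, a linear representation is obtained in which the usual score is damped by an amount governed by $p/n$. For Pareto-type tails of index $\alpha\in(1,2)$, the limit of a contrast is stable if $p\ll n^{1-1/\alpha}$, exponentially tempered at that order, and normal after centering beyond it. In the normal phase the variance decreases with $p$, and the plug-in sandwich variance is too small by a factor depending only on $\alpha$. A leverage correction removes this factor. If, moreover, the log-errors are symmetric, the true model has fixed size and $p$ exceeds the critical order by a power of $n$, the unpenalized fit converges faster than the oracle estimator. Thresholding it then recovers the signs of coefficients that no exact minimizer of a penalized LPRE criterion recovers consistently.

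**Keywords:** Diverging dimension; Heavy tails; Oracle estimator; Relative error; Variable selection

## 1. Introduction

Suppose that positive responses follow the multiplicative regression model

$$Y_i=\exp(X_i^\top\beta_0)\varepsilon_i,\qquad i=1,\ldots,n,\tag{1}$$

where $X_i$ is a $p$-vector of covariates and $\varepsilon_i>0$ is an unobserved error. Relative error criteria for (1) were developed by Chen et al. (2010) and Chen et al. (2016), the latter proposing the smooth and convex LPRE criterion. Hao et al. (2016) combined it with the adaptive Lasso of Zou (2006). They proved the oracle property when $p^4/n\to0$ and $O(n^{1/6})$ coefficients are nonzero, and they estimated the variance by a plug-in sandwich formula.

That theory requires four moments of the score $\varepsilon-1/\varepsilon$, and the classical fixed-dimensional theory requires two. These are serious restrictions for prices, incomes and lifetimes, the data for which relative errors are recommended. Even a Laplace distribution for $\log\varepsilon$ can violate them. Two basic questions therefore remain. How does the LPRE estimator behave for heavy-tailed data with many covariates? Is the oracle estimator still the right benchmark for variable selection?

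Existing results do not answer these questions. Expansions of M-estimators with $p/n\to0$ assume at least a square-integrable score; see Portnoy (1985), Mammen (1989) and He and Shao (2000). So do the recent bias corrections of Lin et al. (2024) and Chang and Kuchibhotla (2026). In fixed dimension, a heavy-tailed score leads to stable limits, as Egger et al. (2026) show for gravity regressions. The usual response is to change the loss (Hirose and Masuda, 2018; Sun et al., 2020).

The work closest in method concerns $p$ proportional to $n$. El Karoui et al. (2013) and Donoho and Montanari (2016) found that the score is then replaced by an effective score defined through a proximal map. Leave-one-out arguments for this regime were developed by El Karoui (2018) and Lei et al. (2018), and Agiropoulos (2026) studies the risk under additive noise of infinite variance. We borrow both the effective score and the leave-one-out approach. Our problem differs in that $p/n\to0$, the loss grows exponentially, and the errors may depend on covariates whose coordinates are themselves dependent.

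We show that the effective score can determine the rate and the type of the limit even though $p/n\to0$. Throughout, the design is sub-Gaussian and nondegenerate, $E(\varepsilon-1/\varepsilon\mid X)=0$, and $n/p$ exceeds every power of $\log n$. First, we obtain a linear representation for contrasts when $\varepsilon+1/\varepsilon$ has a moment of any order above one. Second, for Pareto-type tails of index $\alpha\in(1,2)$, we find the limit law below, at and above the critical dimension $n^{1-1/\alpha}$. Above it, the centered estimator is normal with standard deviation of order $n^{-1/2}(n/p)^{1-\alpha/2}$. Third, we compute the error of the plug-in variance in that phase and correct it. Finally, for symmetric log-errors and a true model of fixed size, we show that discarding the irrelevant covariates can cost a power of $n$, both in estimation and in sign recovery.

Section 2 contains the representation and the limit laws. Standard errors and a selection rule are treated in Section 3. Section 4 applies the results to oracle and penalized estimation, and Section 5 discusses their scope. The conditions and proofs are collected in the Appendix.

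## 2. Methodology and main results

The pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$, whose law and dimension may change with $n$. Write $e=\log\varepsilon$, and let $\|\cdot\|$ be the Euclidean or operator norm. The LPRE estimator $\hat\beta$ minimizes

$$LPRE_n(\beta)=\frac1n\sum_{i=1}^n\frac{\{Y_i-\exp(X_i^\top\beta)\}^2}{Y_i\exp(X_i^\top\beta)}=\frac2n\sum_{i=1}^n\{\cosh(\log Y_i-X_i^\top\beta)-1\}.$$

It is unique when the design has full rank. Put $D=E\{\cosh(e)XX^\top\}$.

Conditions (C1)–(C6) are stated in the Appendix. Condition (C1) is the usual identification condition, and (C2) asks for a well-conditioned sub-Gaussian design. Condition (C3) bounds $E\cosh^q e$ for some $q\in(1,2]$. Condition (C4) restricts $p$ as described above and prevents very large errors from occurring at covariates of unusually small norm. The latter requirement is automatic for well-conditioned linear transforms of independent standardized sub-Gaussian variables, with or without an intercept. Symmetry of $e$ given $X$ is (C5), and Pareto-type tails are (C6). These last two are used only where stated.

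Let $B_n=\min(n^{1/q},n/p)$. We begin with a preliminary rate.

**Lemma 1.** *Under (C1)–(C4), there is a constant $C$ such that $\|\hat\beta-\beta_0\|\le(\log n)^CB_n^{(1-q)/2}$ with probability tending to one.*

For $\tau\ge0$, define the damped score $\Psi_\tau(x)$ as the unique solution $\psi$ of

$$\operatorname{arsinh}\psi+\tau\psi=x.\tag{2}$$

Up to normalization, this is the effective score mentioned in Section 1. We have $\Psi_0=\sinh$, whereas $\Psi_\tau$ grows only linearly when $\tau>0$. Put

$$\tau_i=\frac{X_i^\top D^{-1}X_i}{n},\qquad \Psi_i=\Psi_{\tau_i}(e_i),\qquad S_n=\frac1n\Big\{\sum_{i=1}^n(1+\Psi_i^2)\Big\}^{1/2},$$

and define $R_n$ by

$$\hat\beta-\beta_0=\frac1n\sum_{i=1}^nD^{-1}X_i\Psi_i+R_n.$$

**Theorem 1** (*Linear Representation*). *Assume (C1)–(C4), and put $\delta_n=B_n^{-(q-1)/5}$. Let $\mathcal U_n$ be any nonrandom set of at most $n$ unit vectors.*

(a) *There is a nonrandom vector $b_n$, not depending on $\mathcal U_n$, with $\|b_n\|\le\delta_nB_n^{1-q}$ for large $n$, such that with probability tending to one*
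$$\max_{a\in\mathcal U_n}|a^\top(R_n-b_n)|\le\delta_n\,n^{-1/2}B_n^{1-q/2}.$$

(b) *If (C5) also holds, then $b_n=0$, and with probability tending to one $\max_{a\in\mathcal U_n}|a^\top R_n|\le\delta_nS_n$.*

**Remark.** The damping has a geometric explanation. In high dimension, $\beta$ can move along $D^{-1}X_i$ with little effect on the other fitted values. Since the residual enters on the logarithmic scale, a short move absorbs a very large $\varepsilon_i$. Scores much larger than $n/p$ are therefore cut back automatically.

**Remark.** The results that assume (C5) also cover skewed errors when $(X,\varepsilon)$ and $(-X,\varepsilon)$ have the same law. Indeed, multiplying each pair $(X_i,e_i)$ by an independent random sign leaves the criterion unchanged and produces (C5).

Under (C6), $P(\pm\sinh e>y\mid X)=\{c_\pm+o(1)\}y^{-\alpha}$, where $c_\pm=c_\pm(X)$ and $1<\alpha<2$. For a nonrandom unit vector $a=a_n$, write

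$$Z=a^\top D^{-1}X,\qquad T=\frac{X^\top D^{-1}X}{p},\qquad\theta_n=\frac{p}{n^{1-1/\alpha}}.$$

**Theorem 2** (*Phase Transition*). *Assume (C1), (C2), (C4) and (C6).*

(a) *Suppose that $\theta_n\to\theta\in[0,\infty)$ and that $(Z,T,c_+,c_-)$ converges in law. Then $n^{1-1/\alpha}a^\top(\hat\beta-\beta_0)$ converges to the law with log-characteristic function*
$$\Gamma(1-\alpha)\,E\Big[\mathrm itZ\big\{c_+(\alpha\theta T-\mathrm itZ)^{\alpha-1}-c_-(\alpha\theta T+\mathrm itZ)^{\alpha-1}\big\}\Big].\tag{3}$$
*Here the expectation is under the limiting law and principal powers are used. For $\theta=0$ this is a nondegenerate $\alpha$-stable law.*

(b) *Suppose that $\theta_n\to\infty$. Then $a^\top(\hat\beta-\beta_0-\mu_n)/\sigma_n(a)\to N(0,1)$ in distribution, where*
$$\sigma_n^2(a)=\frac{2\Gamma(2-\alpha)}{n}\Big(\frac{n}{\alpha p}\Big)^{2-\alpha}E\big\{Z^2(c_++c_-)T^{\alpha-2};\ \|X\|^2\ge p/K\big\}\asymp\frac1n\Big(\frac np\Big)^{2-\alpha},$$
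*$K$ is the constant in (C4), and $\mu_n$ is a nonrandom vector satisfying, in Euclidean norm,*
$$\mu_n=\Big(\frac{\alpha p}{n}\Big)^{\alpha-1}\Big[\Gamma(1-\alpha)D^{-1}E\{X(c_+-c_-)T^{\alpha-1}\}+o(1)\Big].$$
*Under (C5), $\mu_n=0$.*

The vector $(Z,T,c_+,c_-)$ is tight, so the convergence required in (a) always holds along subsequences. The quantity $\theta_n^\alpha$ is the order of the expected number of scores exceeding $n/p$. When it vanishes, a few undamped scores dominate. When it diverges, many damped scores contribute comparable amounts.

Without symmetry, $\mu_n$ can dominate a particular contrast. However, if $\sigma_{nj}$ denotes $\sigma_n(a)$ for the $j$th coordinate vector, part (b) gives
$$p^{-1}\sum_j(\mu_{nj}/\sigma_{nj})^2=O\{(p/n)^{\alpha-1}\}.$$
The centering is thus negligible for all but a vanishing fraction of the coefficients.

## 3. Computation

### 3.1. Standard errors

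The estimator can be computed by a damped Newton method, and the quantities below require only its final Hessian. Let $\hat e_i=\log Y_i-X_i^\top\hat\beta$ and

$$\hat D=\frac1n\sum_{i=1}^n\cosh(\hat e_i)X_iX_i^\top,\qquad h_i=\frac1n\cosh(\hat e_i)X_i^\top\hat D^{-1}X_i .$$

The plug-in variance of Hao et al. (2016), applied to the full model, and its leverage-corrected version are

$$\hat\sigma_0^2(a)=\frac1{n^2}\sum_{i=1}^n(a^\top\hat D^{-1}X_i)^2\sinh^2\hat e_i,\qquad
\hat\sigma^2(a)=\frac1{n^2}\sum_{i=1}^n\frac{(a^\top\hat D^{-1}X_i)^2\sinh^2\hat e_i}{(1-h_i)^2}.$$

The second is the analogue of the HC3 estimator of MacKinnon and White (1985).

**Theorem 3** (*Variance Estimation*). *Under the assumptions of Theorem 2(b), in probability,*
$$\frac{\hat\sigma^2(a)}{\sigma_n^2(a)}\to1,\qquad\frac{\hat\sigma_0^2(a)}{\sigma_n^2(a)}\to\varrho_\alpha=E(1+V)^{-3}<1,$$
*where $V$ has the gamma distribution with shape $2-\alpha$ and rate $\alpha$.*

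For least squares, the sandwich formula is known to fail when $p/n$ does not vanish (Cattaneo et al., 2018). Here it fails although $p/n\to0$, by a factor that depends on neither the design nor the heteroscedasticity. For example, $\varrho_{3/2}\approx0.61$. When the centering is negligible, the nominal 95% plug-in interval then has limiting coverage near 87%.

### 3.2. Choice of threshold

The corrected standard errors give a selection rule that needs no estimate of the tail index. Let $\hat\sigma_j$ be $\hat\sigma(a)$ for the $j$th coordinate vector, and let $\hat S=n^{-1}(\sum_i\cosh^2\hat e_i)^{1/2}$. Define

$$\Lambda_j=\hat\sigma_j\sqrt{2\log(p\log n)}+\frac{\hat S}{\log n},\qquad\tilde\beta_j=\hat\beta_jI(|\hat\beta_j|>\Lambda_j).$$

Write $\mathcal A=\{j:\beta_{0j}\ne0\}$.

**Theorem 4** (*Variable Selection*). *Assume (C1)–(C5).*

(a) *With probability tending to one, $|\hat\beta_j-\beta_{0j}|\le\Lambda_j$ for every $j$. In particular, no irrelevant variable is selected.*

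(b) *Suppose also that (C6) holds and that $p\ge n^{1-1/\alpha+\epsilon}$ for some fixed $\epsilon>0$. There is a constant $C$ such that $P(\operatorname{sgn}\tilde\beta=\operatorname{sgn}\beta_0)\to1$ whenever*
$$\min_{j\in\mathcal A}|\beta_{0j}|\ge C\sqrt{\frac{\log p}{n}}\Big(\frac np\Big)^{1-\alpha/2}.\tag{4}$$

## 4. Application to penalized estimation

Let $\hat\beta^o$ be the oracle estimator, which minimizes $LPRE_n$ over vectors supported on $\mathcal A$. If $\mathcal A$ is small, this fit has too few directions in which to absorb large errors.

**Theorem 5** (*Cost of Penalization*). *Assume (C1), (C2) and (C4)–(C6), and let $\mathcal A$ be a fixed nonempty set.*

(a) *If $\theta_n\to\infty$, then for each $j\in\mathcal A$,*
$$\frac{|\hat\beta_j-\beta_{0j}|}{|\hat\beta^o_j-\beta_{0j}|}=O_p(\theta_n^{\alpha/2-1})=o_p(1).$$

(b) *If $\|\beta_0\|=O(n^{1/\alpha-1})$, then every estimator $\hat\beta^*$ with $LPRE_n(\hat\beta^*)\le LPRE_n(0)$ satisfies*
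$$\limsup_{n\to\infty}P(\operatorname{sgn}\hat\beta^*=\operatorname{sgn}\beta_0)<1.$$

Part (b) covers the global minimizer of $LPRE_n$ plus any penalty that is smallest at zero, even if the penalty depends on the data. It therefore covers the Lasso, the adaptive Lasso and SCAD under every tuning rule. It also covers any LPRE refit on a selected submodel.

The bound in (4) equals $Cn^{1/\alpha-1}\theta_n^{\alpha/2-1}\sqrt{\log p}$. Under the assumptions of Theorem 4(b), it lies below the signal size in Theorem 5(b) by a power of $n$.

For an example, let $X\sim N(0,I_p)$, and let $e$ be independent of $X$ with density $(3/4)\exp(-3|x|/2)$. Then $\alpha=3/2$, $E\cosh e=9/5$ and $c_\pm=2^{-5/2}$. The critical dimension is $n^{1/3}$, and above it $\sigma_n^2(a)\approx0.42(np)^{-1/2}$. With $p\asymp n^{0.8}$ and $\mathcal A$ fixed, the oracle error is of order $n^{-1/3}$, while the unpenalized error is of order $n^{-0.45}$. If the nonzero coefficients have size $n^{-0.4}$, then $\tilde\beta$ is sign consistent and none of the estimators in Theorem 5(b) is.

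## 5. Concluding remarks

For LPRE regression with infinite error variance, the number of fitted covariates acts as a robustness parameter. Under the tail and symmetry conditions above, removing irrelevant covariates also removes this protection, so the oracle property can be a disadvantage. This does not conflict with Hao et al. (2016), whose moment conditions exclude such errors.

The results describe the LPRE estimator and do not assert its optimality. Under (C5), least squares on $\log Y$ is root-$n$ consistent for contrasts, although under (C1) alone it is generally inconsistent. Theorem 5(b) need not apply to the quadratic approximation about $\hat\beta$ that Hao et al. use in computation. All our statements are asymptotic, and finite-sample accuracy has not been examined. Errors with infinite mean, and dimensions comparable to or larger than $n$, are not covered.

## Appendix

The constants $K$, $q$ and $\alpha$ in the following conditions do not depend on $n$.

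- (C1) $E(\varepsilon-1/\varepsilon\mid X)=0$.
- (C2) For every unit vector $v$, $E\exp\{(v^\top X)^2/K\}\le2$ and $E(v^\top X)^2\ge1/K$.
- (C3) $E\cosh^qe$ is bounded for some $q\in(1,2]$.
- (C4) $p(\log n)^k/n\to0$ for every $k$, and $nP(\|X\|^2<p/K,\ \cosh e>n/p)\to0$.
- (C5) Given $X$, the variables $e$ and $-e$ have the same law.
- (C6) For some $\alpha\in(1,2)$, $y^\alpha P(\pm\sinh e>y\mid X)\to c_\pm(X)$ as $y\to\infty$, uniformly in $X$ and $n$, where $1/K\le c_++c_-\le K$.

Condition (C6) implies (C3) for every $q\in(1,\alpha)$. By (C2) and (C3), the eigenvalues of $D$ are bounded away from zero and infinity. For the designs mentioned in Section 2 and $K$ large, the probability in (C4) is at most $\min\{2\exp(-cp),C(p/n)^q\}=o(1/n)$.

**Conventions.** The positive constants $c,C$ may change between occurrences. Put $\ell=\log n$, $\kappa=p/n$, $B=B_n$, $r=B^{(1-q)/2}$ and $\nu_n=n^{-1/2}B^{1-q/2}$. Then

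$$\kappa B\le1,\qquad B^q\le n,\qquad B^{-1/2}\le r,\qquad\sqrt p\,B/n\le r,\tag{A.1}$$

and $\ell^C\sqrt r=o(\delta_n)$ for every $C$.

An event is *overwhelming* if, for every $m$, it fails with probability at most $\exp(-\ell^m)$ for large $n$. Adapting a notation from random matrix theory, we write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for every $m$ there is a $C$ such that $P(|\xi|>\ell^C\zeta)\le\exp(-\ell^m)$ for large $n$. Such bounds are uniform in the indices and nonrandom unit vectors involved, and they survive polynomially many unions. When $E|\xi|^{1+c}\le n^C$, they can be integrated with an additive error smaller than every power of $1/n$.

By (C2), $\|X_j\|\prec\sqrt p$, and $X_j^\top v\prec\|v\|$ whenever $v$ is independent of $X_j$. Moreover, $n^{-1}\sum_jX_jX_j^\top\succeq cI$ with probability at least $1-2\exp(-cn)$, also when up to two terms are omitted (Vershynin, 2012, Theorem 5.39).

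**Trimming.** Replace $e_i$ by zero if $\cosh e_i>n^{1/q}\ell$, or if both $\|X_i\|^2<p/K$ and $\cosh e_i>1/\kappa$. By (C3) and (C4), the sample is unchanged with probability tending to one. We therefore use the trimmed errors through the proof of Theorem 1, keeping the original $D$. Trimming preserves (C3) and (C5).

Let $w_i=(1+\Psi_i^2)^{1/2}$. Equation (2) gives $|\Psi_i|\le|\sinh e_i|$ and $\tau_i|\Psi_i|\le|e_i|\le C\ell$. Also, $\tau_i\ge c\kappa$ whenever $\cosh e_i>1/\kappa$. These facts and Bernstein's inequality give

$$w_i\le\min(\cosh e_i,\,C\ell B),\qquad Ew_i^2\prec B^{2-q},\qquad S_n\prec\nu_n.\tag{A.2}$$

For $M\in\{B^{1/2},B,\infty\}$, put
$$f_j=\sinh(e_j)I(\cosh e_j\le M),\qquad g_j=\cosh(e_j)I(\cosh e_j\le M).$$
These differ from the untrimmed $\sinh e_j$ and $\cosh e_j$ only if the latter exceeds $\min(M,B)$, and then by no more than the latter. Hence (C1) and (C3) imply, for unit $v$ and $k\in\{0,2\}$,

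$$\|E\{X_j(X_j^\top v)^kf_j\}\|+\|E(g_jX_jX_j^\top)-D\|\prec\min(M,B)^{1-q}.\tag{A.3}$$

For either finite value of $M$, we claim that

$$\Big\|\frac1n\sum_jX_j(X_j^\top v)^kf_j\Big\|+\Big\|\frac1n\sum_jX_j(X_j^\top v)g_j-Dv\Big\|\prec r.\tag{A.4}$$

Each coordinate of a summand is $O_\prec(M)$ and has second moment $O_\prec(M^{2-q})$. Since $M^q\le n$, Bernstein's inequality bounds the norm of each centered average by $O_\prec\{(\kappa M^{2-q})^{1/2}\}=O_\prec(r)$. The means are controlled by (A.3), which proves (A.4). Bernstein's inequality and $\cosh e_j\le n^{1/q}\ell$ also give

$$\frac1n\sum_j\cosh e_j\prec1,\qquad\frac1n\sum_j\cosh(e_j)I(\cosh e_j>M)\prec M^{1-q}.\tag{A.5}$$

Both (A.4) and (A.5) remain valid with up to two terms omitted.

Let $L(\Delta)=n^{-1}\sum_j\cosh(e_j-X_j^\top\Delta)$, whose minimizer is $\hat\Delta=\hat\beta-\beta_0$. Omitting term $i$, or terms $i$ and $j$, gives functions $L_i,L_{ij}$ with minimizers $\hat\Delta_{(i)},\hat\Delta_{(ij)}$. As $\cosh\ge1$, all their Hessians exceed $cI$ everywhere on an overwhelming event.

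**Proof of Lemma 1.** For all real $x,u$,

$$\cosh(x-u)-\cosh x\ge-u\sinh x+u^2/2,\qquad\cosh(x-u)-\cosh x\ge u^2/4-2\cosh x.$$

The second inequality follows from $\cosh z\ge z^2/2$ and $(x-u)^2\ge u^2/2-x^2$. Use the first when $\cosh e_j\le B$ and the second otherwise. From $L(\hat\Delta)\le L(0)$, and (A.4)–(A.5) with $M=B$, we obtain

$$c\|\hat\Delta\|^2\le O_\prec(r)\|\hat\Delta\|+O_\prec(r^2).$$

Thus $\|\hat\Delta\|\prec r$. The same argument applies to $\hat\Delta_{(i)}$ and $\hat\Delta_{(ij)}$. $\square$

The main step is to find the effect of one observation with a small relative error, however large that observation is.

**Lemma 2.** *Assume (C1)–(C4). Let $a$ be a nonrandom unit vector, $Z_i=a^\top D^{-1}X_i$, $\hat\psi_i=\sinh\hat e_i$ and $u_i=X_i^\top\hat\Delta_{(i)}$. For the trimmed errors:*

(i) *$\hat\psi_i=\Psi_{\tau_i}(e_i-u_i-\eta_i)$ with $u_i\prec r$ and $\eta_i\prec\sqrt r\kappa w_i$, and $\hat\psi_i-\Psi_i\prec\sqrt rw_i$;*

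(ii) *$na^\top(\hat\Delta-\hat\Delta_{(i)})-Z_i\Psi_i\prec\sqrt rw_i$;*

(iii) *$(1-h_i)^{-1}a^\top\hat D^{-1}X_i-Z_i\prec\sqrt r$ and $(1-h_i)^{-1}-1-\tau_iw_i\prec\sqrt r$.*

**Proof.** Fix $i$, let all sums run over $j\ne i$, and take $M=B^{1/2}$.

*Step 1: the other residuals.* Put $\tilde e_j=e_j-X_j^\top\hat\Delta_{(i)}$. We have $\nabla L_{ij}(\hat\Delta_{(i)})=X_j\sinh(\tilde e_j)/n$. Therefore
$$\hat\Delta_{(i)}-\hat\Delta_{(ij)}=\bar H^{-1}X_j\sinh(\tilde e_j)/n,$$
where $\bar H\succeq cI$ is an averaged Hessian. It follows that

$$\tilde e_j+\bar\tau_j\sinh\tilde e_j=e_j-X_j^\top\hat\Delta_{(ij)},\qquad0\le\bar\tau_j\prec\kappa.$$

By independence, $X_j^\top\hat\Delta_{(ij)}\prec r$. Hence $|\tilde e_j|\le|e_j|+1$ on an overwhelming event, and $\tilde e_j-e_j\prec r+\kappa\cosh e_j$. The last bound is at most $2r$ when $\cosh e_j\le M$. Splitting the sum at $M$ and using (A.5), we get

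$$\frac1n\sum_j\frac{(\sinh\tilde e_j-f_j)^2+(\cosh\tilde e_j-g_j)^2}{\cosh\tilde e_j}\prec r^2+M^{1-q}\prec r.\tag{A.6}$$

*Step 2: second and third derivatives.* Let $H=\nabla^2L_i(\hat\Delta_{(i)})$, which is independent of observation $i$, and write $\|v\|_A^2=v^\top Av$. The Cauchy–Schwarz inequality gives, for any numbers $\xi_j$,

$$\Big\|\frac1n\sum_jX_j\xi_j\Big\|_{H^{-1}}^2\le\frac1n\sum_j\frac{\xi_j^2}{\cosh\tilde e_j}.\tag{A.7}$$

Let $v$ be independent of the observations $j\ne i$. In $HD^{-1}v$, split $\cosh\tilde e_j$ as $g_j+(\cosh\tilde e_j-g_j)$. Apply (A.4) to the first part and (A.6)–(A.7) to the second. This yields

$$\|(H^{-1}-D^{-1})v\|_H=\|v-HD^{-1}v\|_{H^{-1}}\prec\sqrt r\,\|v\|.\tag{A.8}$$

Put $d=H^{-1}X_i$. Use (A.8) with $v=a$ and with $v=X_i$. Since $(H^{-1}-D^{-1})a$ is independent of $X_i$,

$$a^\top d-Z_i\prec\sqrt r,\qquad X_i^\top d-n\tau_i\prec p\sqrt r.\tag{A.9}$$

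Let $y_j=X_j^\top d$ and $y_j^0=X_j^\top D^{-1}X_i$. Both are $O_\prec(\sqrt p)$, as is seen by conditioning on the observations other than $i$. For $Q=n^{-1}\sum_jX_jy_j^2\sinh\tilde e_j$, decompose

$$y_j^2\sinh\tilde e_j=(y_j^0)^2f_j+(y_j^0)^2(\sinh\tilde e_j-f_j)+(y_j+y_j^0)(y_j-y_j^0)\sinh\tilde e_j.$$

The first part contributes $O_\prec(pr)$ to $\|Q\|_{H^{-1}}$, by (A.4). This uses a special feature of the LPRE loss: its third derivative equals its first, and so is centered by (C1). The second part contributes $O_\prec(p\sqrt r)$, by (A.6)–(A.7). By (A.7), the third contributes $O_\prec(\sqrt p\,\|d-D^{-1}X_i\|_H)$. Together with (A.8), this gives

$$\|Q\|_{H^{-1}}\prec p\sqrt r.\tag{A.10}$$

*Step 3: a linear perturbation.* Let $\hat\Delta_{(i)}+\Theta(t)$ minimize $\phi_t(\Delta)=L_i(\Delta)-tX_i^\top\Delta$. Consider $0<|t|\le2w_i/n$. By (A.1)–(A.2), $|t|p\prec1$ and $|t|\sqrt p\prec r$. The bounds below hold simultaneously in $t$, since the random quantities being estimated do not involve $t$.

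At $\Delta_t=\hat\Delta_{(i)}+td$, Taylor expansion gives

$$\nabla\phi_t(\Delta_t)=-\frac{t^2}2Q+\frac1n\sum_jX_j\xi_j,\qquad|\xi_j|\le C|ty_j|^3\cosh\tilde e_j.$$

By (A.5), (A.7) and (A.10),
$$\gamma:=\|\nabla\phi_t(\Delta_t)\|_{H^{-1}}\prec t^2p\sqrt r\prec|t|\sqrt r.$$

On the ellipsoid $\|\Delta-\Delta_t\|_H\le|t|$, every residual differs from $\tilde e_j$ by $O_\prec(|t|\sqrt p)$. Thus, on an overwhelming event, $4\gamma<|t|$ and $\nabla^2\phi_t\succeq H/2$ throughout the ellipsoid. There we have

$$\phi_t(\Delta)-\phi_t(\Delta_t)\ge-\gamma\|\Delta-\Delta_t\|_H+\|\Delta-\Delta_t\|_H^2/4.$$

Convexity now gives

$$\|\Theta(t)-td\|_H\le4\gamma\prec|t|\sqrt r.\tag{A.11}$$

Combining this with (A.9),

$$a^\top\Theta(t)=t\{Z_i+O_\prec(\sqrt r)\},\qquad X_i^\top\Theta(t)=nt\{\tau_i+O_\prec(\kappa\sqrt r)\}.\tag{A.12}$$

*Step 4: restoring observation $i$.* The score equation says that $\hat\Delta=\hat\Delta_{(i)}+\Theta(\hat\psi_i/n)$. Hence $F(\hat\psi_i)=e_i-u_i$, where
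$$F(\psi)=\operatorname{arsinh}\psi+X_i^\top\Theta(\psi/n).$$
The function $F$ is strictly increasing because $L_i$ is convex. By independence, $u_i\prec r$.

Compare $F$ with $F_0(\psi)=\operatorname{arsinh}\psi+\tau_i\psi$, for which $F_0(\Psi_i)=e_i$. On $|\psi-\Psi_i|\le w_i$, we have $F_0'\ge1/(2w_i)$ and, by (A.12), $F-F_0\prec\sqrt r\kappa w_i\prec\sqrt r$. Monotonicity therefore gives $\hat\psi_i-\Psi_i\prec\sqrt rw_i$. Setting $\eta_i=(F-F_0)(\hat\psi_i)$ proves (i). Part (ii) follows from (A.12) and $Z_i\prec1$.

For (iii), take $t=\hat\psi_i/n$ and $\tilde H=\nabla^2L_i(\hat\Delta)\succeq H/2$. Taylor expansion gives $(\tilde H-H)d=-tQ+n^{-1}\sum_jX_j\xi_j$, where now

$$|\xi_j|\le C|y_j|\cosh(\tilde e_j)\big[|X_j^\top\{\Theta(t)-td\}|+\{X_j^\top\Theta(t)\}^2\big].$$

By (A.7), (A.10) and (A.11),

$$\|\tilde H^{-1}X_i-d\|_H\le2\|(\tilde H-H)d\|_{H^{-1}}\prec|t|p\sqrt r+\sqrt p\,(|t|\sqrt r+t^2p)\prec\sqrt r.$$

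So (A.9) also holds with $\tilde H^{-1}X_i$ in place of $d$. The Sherman–Morrison formula gives

$$\frac{\hat D^{-1}X_i}{1-h_i}=\tilde H^{-1}X_i,\qquad\frac1{1-h_i}=1+\frac{\cosh\hat e_i}{n}X_i^\top\tilde H^{-1}X_i.$$

Since $\cosh\hat e_i=w_i\{1+O_\prec(\sqrt r)\}$ and $\kappa w_i\prec1$, part (iii) follows. $\square$

**Proof of Theorem 1.** Let $\hat\Delta^\circ$ equal $\hat\Delta$ if the minimizer is unique and has norm at most one, and zero otherwise. Define $\hat\Delta_{(i)}^\circ$ likewise. Put

$$W=\hat\Delta^\circ-\frac1n\sum_iD^{-1}X_i\Psi_i,\qquad b_n=EW,\qquad R=a^\top W.$$

Since $\|D^{-1}X_i\Psi_i/n\|^2\le C|e_i\Psi_i|/n\le1$ for large $n$, we have $|R|\le n+1$.

We use the moment form of the Efron–Stein inequality (Boucheron et al., 2005, Theorem 2, followed by Jensen's inequality). If $R$ is a function of independent variables and $R^{(i)}$ is obtained by resampling the $i$th, then

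$$\|R-ER\|_{L^k}\le C\sqrt k\,\Big\|\Big\{\sum_i(R-R^{(i)})^2\Big\}^{1/2}\Big\|_{L^k},\qquad k\ge2.\tag{A.13}$$

The two samples have the same $\hat\Delta_{(i)}$. Lemma 2(ii) therefore gives $R-R^{(i)}\prec\sqrt r(w_i+w_i')/n$, where $w_i'$ belongs to the resampled observation. By (A.2), the square root in (A.13) is $O_\prec(\sqrt r\nu_n)$.

Take $k=\lceil\ell^m\rceil$. Exceptional events of probability $\exp(-\ell^{m+2})$ contribute negligibly to (A.13), because $|R|\le n+1$. Markov's inequality now gives $R-ER\prec\sqrt r\nu_n$. A union bound proves the stochastic bound in (a).

Under (C5), condition on all $(X_i,|e_i|)$. The signs of the errors are independent and uniform, the $w_i$ are fixed, and $R$ is odd in the signs. Its conditional mean is thus zero, so $b_n=0$. Apply (A.13) conditionally to $R/S_n$, resampling only signs, and integrate the $k$th powers. Now $w_i'=w_i$ and $S_n\ge n^{-1/2}$, so the same argument gives $R\prec\sqrt rS_n$. This proves (b).

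It remains to bound $b_n$ in general. With $x=\operatorname{arsinh}\Psi_\tau(z)$, we have $|x|\le|z|$, $|z-x|\le\tau\cosh z$ and $\Psi_\tau'(z)=\cosh x/(1+\tau\cosh x)$. Consequently,

$$0\le\cosh z-\Psi_\tau'(z)\le\min(\cosh z,\,2\tau\cosh^2z)\le2\tau^{q-1}\cosh^qz.$$

Also, $x$ is 1-Lipschitz in $z$, so $\Psi_{\tau_1}'\le Cw_1$ within distance one of $e_1$. Put $u=X_1^\top\hat\Delta_{(1)}^\circ$. Lemma 2(i) and $\kappa^{q-1}\le r^2$ then give

$$\hat\psi_1=\Psi_1-u\cosh e_1+\tfrac12u^2\sinh e_1+O_\prec\big(\sqrt r\kappa w_1^2+r^3\cosh^qe_1\big).$$

We have $|\hat\psi_1|\le nL(0)\le n^3$. The score equation and exchangeability imply $E(X_1\hat\psi_1)=0$. Multiply the last display by $v^\top X_1$, for a unit $v$, and take expectations. Use the independence of $\hat\Delta_{(1)}^\circ$ and observation 1, (A.3) with $M=\infty$, and $\kappa Ew_1^2\prec r^2$. The result is

$$\|D\,E\hat\Delta_{(1)}^\circ-E(X_1\Psi_1)\|\prec r^{5/2}.$$

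Lemma 2(ii) also gives $\|E(\hat\Delta^\circ-\hat\Delta_{(1)}^\circ)\|\prec1/n\le r^4$. Hence $\|b_n\|\prec r^{5/2}=\sqrt rB^{1-q}$. $\square$

**Proof of Theorem 2.** Let $B_*=\min(n^{1/\alpha},1/\kappa)$. Since $B_*\le B\le B_*^{\alpha/q}$, we can choose $q<\alpha$ so close to $\alpha$ that

$$\delta_n\nu_n=o(n^{-1/2}B_*^{1-\alpha/2}),\qquad\delta_nB^{1-q}=o(B_*^{1-\alpha}).\tag{A.14}$$

By Theorem 1, it remains to study $\sum_iZ_i\Psi_i$. We return to the untrimmed errors and drop the index $i$.

For $y>0$, equation (2) shows that $\pm\Psi>y$ exactly when $\pm\sinh e>\sinh(\operatorname{arsinh}y+\tau y)$. The last quantity lies between $y\exp(\tau y)$ and $(1+y^2)^{1/2}\exp(\tau y)$. Thus, uniformly in $X$ and $n$,

$$P(\pm\Psi>y\mid X)=\{c_\pm+o(1)\}\,y^{-\alpha}\exp(-\alpha\tau y),\qquad y\to\infty.\tag{A.15}$$

The same probability is at most $Cy^{-\alpha}\exp(-\alpha\tau y)$ for every $y>0$. Sums with truncated or tempered power tails are known to pass from stable to normal limits (Chakrabarty and Meerschaert, 2011; Chakrabarty and Samorodnitsky, 2012). We give the calculation needed here.

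For $m\ge1$ and real $z$, put

$$J_\pm(m,z)=m^\alpha\int_0^\infty\big\{\exp(\mathrm izy)P(\pm\Psi>my\mid X)-P(\pm\sinh e>my\mid X)\big\}\,dy.$$

Since $0\le|\sinh e|-|\Psi|\le\tau\cosh^2e$, the contribution of $(0,\eta)$ is bounded by

$$C|z|\eta^{2-\alpha}+m^{\alpha-1}E\{\min(\tau\cosh^2e,m\eta)\mid X\}\le C|z|\eta^{2-\alpha}+C(m\tau)^{\alpha/2}\eta^{1-\alpha/2}.$$

On $[\eta,\infty)$ we use (A.15) and (C6). Recall that $\int_0^\infty y^{-\alpha}\{\exp(-\zeta y)-1\}\,dy=\Gamma(1-\alpha)\zeta^{\alpha-1}$ for $\operatorname{Re}\zeta\ge0$. Letting $m\to\infty$ and then $\eta\to0$ gives

$$J_\pm(m,z)=c_\pm\Gamma(1-\alpha)(\alpha m\tau-\mathrm iz)^{\alpha-1}+o(1),\tag{A.16}$$

uniformly for bounded $|z|+m\tau$. Taking $\eta=1$ shows that $|J_\pm|\le C(1+|z|+m\tau)$ always. Since $Z$ and $T$ have bounded moments of every order, (A.16) may be integrated over $X$ below.

(a) Take $m=n^{1/\alpha}$, so that $m\tau=\theta_nT$. By (C1),

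$$n\big[E\{\exp(\mathrm itZ\Psi/m)\mid X\}-1\big]=\mathrm itZ\{J_+(m,tZ)-J_-(m,-tZ)\}.$$

The expectation of this expression converges to (3), which is continuous in $t$. By (A.14), both $a^\top b_n$ and $a^\top(R_n-b_n)$ are negligible on the scale $n^{1/\alpha-1}$. Lévy's continuity theorem proves the convergence.

For $\theta=0$, (3) is a stable exponent with real part
$$-\Gamma(1-\alpha)\cos(\pi\alpha/2)|t|^\alpha E\{(c_++c_-)|Z|^\alpha\}.$$
This is negative for $t\neq0$, because $EZ^2\ge c$ and $EZ^4\le C$.

(b) Here $B_*=1/\kappa$ for large $n$, and $n\kappa^\alpha=\theta_n^\alpha\to\infty$. Conditions (C4) and (C6) imply $P(\|X\|^2<p/K)\to0$. Let $G$ be the complement of the event in (C4), and put $\xi=Z\Psi I(G)$. With probability tending to one, $\xi_i=Z_i\Psi_i$ for all $i$.

If $\chi(0)=0$ and $|\chi'(v)|\le C(v+v^3)$ for $v\ge0$, then (A.15) gives

$$\tau^{-\alpha}E\{\chi(\tau|\Psi|)\mid X\}=(c_++c_-)\int_0^\infty\chi'(v)v^{-\alpha}\exp(-\alpha v)\,dv+o(1)\tag{A.17}$$

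as $\tau\to0$. The left side is uniformly bounded for all $\tau>0$.

On $\|X\|^2\ge p/K$, we have $T\ge c$, and we apply (A.17) with $\chi(v)=v^2$ and $\chi(v)=v^4$. On the complementary event, $E\{|\Psi|^kI(G)\mid X\}\le C\kappa^{\alpha-k}$ for $k=2,4$. Therefore

$$E\xi^2\sim n\sigma_n^2(a)\asymp\kappa^{\alpha-2},\qquad\frac{E\xi^4}{n(E\xi^2)^2}\le\frac C{n\kappa^\alpha}\to0.\tag{A.18}$$

The lower bound on $E\xi^2$ uses $EZ^2\ge c$, $EZ^4\le C$ and the tightness of $T$. As $E\xi=O(1)$, Lyapunov's theorem and (A.14) give the normal limit with
$$\mu_n=b_n+D^{-1}E\{X\Psi I(G)\}.$$
This vector vanishes under (C5).

In general, (A.14) gives $\|b_n\|=o(\kappa^{\alpha-1})$. Removing $I(G)$ also changes $\mu_n$ by $o(\kappa^{\alpha-1})$, because $E\{|\Psi|I(G^c)\mid X\}\le C\kappa^{\alpha-1}I(\|X\|^2<p/K)$. Finally, (C1) gives
$$E(\Psi\mid X)=\kappa^{\alpha-1}\{J_+(1/\kappa,0)-J_-(1/\kappa,0)\}.$$
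The stated expansion of $\mu_n$ follows from (A.16). $\square$

**Proof of Theorem 3.** For the trimmed errors, Lemma 2 and the triangle inequality in $\mathbb R^n$ give

$$\hat\sigma(a)-\frac1n\Big(\sum_iZ_i^2\Psi_i^2\Big)^{1/2}\prec\sqrt rS_n,\qquad
\hat\sigma_0(a)-\frac1n\Big\{\sum_i\frac{Z_i^2\Psi_i^2}{(1+\tau_iw_i)^2}\Big\}^{1/2}\prec\sqrt rS_n.\tag{A.19}$$

By (A.2) and (A.14), both differences are $o_p\{\sigma_n(a)\}$, and this remains true for the original sample. We may replace $\tau_iw_i$ by $\tau_i|\Psi_i|$, since the difference is at most $\tau_i\prec\kappa$.

Insert the indicators $I(G_i)$. By (A.18) and Chebyshev's inequality, each sum equals its mean up to $o_p\{n^2\sigma_n^2(a)\}$. This proves the first assertion. For the second, apply (A.17) with $\chi(v)=v^2/(1+v)^2$. The ratio of the two means tends to

$$\frac{\int_0^\infty(1+v)^{-3}v^{1-\alpha}\exp(-\alpha v)\,dv}{\int_0^\infty v^{1-\alpha}\exp(-\alpha v)\,dv}=\varrho_\alpha.\qquad\square$$

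**Proof of Theorem 4.** Work with the trimmed errors. Let $Z_{ij}=(D^{-1}X_i)_j$ and $t_n^2=2\log(p\log n)$. Conditionally on all $(X_i,|e_i|)$, Hoeffding's inequality gives

$$P\Big\{\Big|\sum_iZ_{ij}\Psi_i\Big|>t_n\Big(\sum_iZ_{ij}^2\Psi_i^2\Big)^{1/2}\text{ for some }j\Big\}\le\frac2{\log n}.$$

Lemma 2(i) gives $\hat S/S_n\to1$ in probability. The errors in Theorem 1(b) and in (A.19), which does not require (C6), are uniformly $o_p(S_n/\log n)$ even after multiplication by $t_n$. This proves (a).

For (b), (A.2) and (A.18) give $Z_{ij}^2w_i^2\prec\kappa^{-2}$ and $E(Z_{ij}^2w_i^2)\le C\kappa^{\alpha-2}$. Bernstein's inequality then gives

$$\max_j\frac1n\sum_iZ_{ij}^2w_i^2\le\kappa^{\alpha-2}\{C+O_\prec(\theta_n^{-\alpha/2})\}.$$

The same bound holds with $Z_{ij}$ replaced by one. Since $\theta_n\ge n^\epsilon$, with probability tending to one,
$$\max_j\Lambda_j\le C(\kappa^{\alpha-2}\log p/n)^{1/2}.$$
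On the event in (a), every coefficient exceeding $2\Lambda_j$ in absolute value is retained with its correct sign. $\square$

**Proof of Theorem 5.** (a) The conditions hold for the subvector $X_{\mathcal A}$, with $c_\pm$ replaced by $E(c_\pm\mid X_{\mathcal A})$; condition (C4) is automatic in fixed dimension. By Theorem 2(a), every subsequence has a further subsequence along which $n^{1-1/\alpha}(\hat\beta_j^o-\beta_{0j})$ has a nondegenerate stable limit. These limits have no atom at zero, so the reciprocal is $O_p(1)$. By Theorem 2(b), $\hat\beta_j-\beta_{0j}=O_p(n^{1/\alpha-1}\theta_n^{\alpha/2-1})$. The claim follows.

(b) Put
$$U=-\tfrac12\nabla LPRE_n(0)=\frac1n\sum_iX_i\sinh(e_i+X_i^\top\beta_0).$$
Convexity and the assumption on $\hat\beta^*$ imply $U^\top\hat\beta^*\ge0$. Correct sign recovery is therefore impossible on the event

$$\mathcal E=\{U_j\operatorname{sgn}(\beta_{0j})<0\text{ for all }j\in\mathcal A\}.$$

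We have $\max_i|X_i^\top\beta_0|=o_p(1)$. By the mean value theorem and the law of large numbers, with probability tending to one,

$$\Big\|n^{1-1/\alpha}U_{\mathcal A}-n^{-1/\alpha}\sum_iX_{i\mathcal A}\sinh e_i\Big\|\le Cn^{1-1/\alpha}\|\beta_0\|\le C'.$$

From any subsequence, extract one along which $\operatorname{sgn}\beta_{0\mathcal A}$ is constant and $(X_{\mathcal A},c_+,c_-)$ converges in law. Apply the calculation for Theorem 2(a) with $\tau=0$ and $Z=v^\top X_{\mathcal A}$. It shows that the normalized sum above converges to a symmetric $\alpha$-stable vector with no degenerate projection.

The support of a symmetric stable law is a linear subspace, so this vector has full support. With positive probability, each of its coordinates exceeds $C'$ in absolute value and has the sign opposite to $\beta_{0j}$. This event is open, so the portmanteau theorem bounds $P(\mathcal E)$ away from zero along the subsequence. Hence $\liminf_nP(\mathcal E)>0$. $\square$

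## References

Agiropoulos, C., 2026. The conjugate domain dichotomy: exact risk of M-estimators under infinite-variance noise in high dimensions. arXiv:2603.28359.

Boucheron, S., Bousquet, O., Lugosi, G., Massart, P., 2005. Moment inequalities for functions of independent random variables. Ann. Probab. 33, 514–560.

Cattaneo, M.D., Jansson, M., Newey, W.K., 2018. Inference in linear regression models with many covariates and heteroscedasticity. J. Amer. Statist. Assoc. 113, 1350–1361.

Chakrabarty, A., Meerschaert, M.M., 2011. Tempered stable laws as random walk limits. Statist. Probab. Lett. 81, 989–997.

Chakrabarty, A., Samorodnitsky, G., 2012. Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? Stoch. Models 28, 109–143.

Chang, W., Kuchibhotla, A.K., 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, K., Guo, S., Lin, Y., Ying, Z., 2010. Least absolute relative error estimation. J. Amer. Statist. Assoc. 105, 1104–1112.

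Chen, K., Lin, Y., Wang, Z., Ying, Z., 2016. Least product relative error estimation. J. Multivariate Anal. 144, 91–98.

Donoho, D., Montanari, A., 2016. High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab. Theory Related Fields 166, 935–969.

Egger, P.H., Ji, T., Wang, Y., 2026. The log of gravity under heavy tails: why standard inference fails and how to fix it. arXiv:2609.18750.

El Karoui, N., 2018. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Related Fields 170, 95–175.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA 110, 14557–14562.

Hao, M., Lin, Y., Zhao, X., 2016. A relative error-based approach for variable selection. Comput. Statist. Data Anal. 103, 250–262.

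He, X., Shao, Q.-M., 2000. On parameters of increasing dimensions. J. Multivariate Anal. 73, 120–135.

Hirose, K., Masuda, H., 2018. Robust relative error estimation. arXiv:1807.04133.

Lei, L., Bickel, P.J., El Karoui, N., 2018. Asymptotics for high dimensional regression M-estimates: fixed design results. Probab. Theory Related Fields 172, 983–1079.

Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M.J., 2024. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

MacKinnon, J.G., White, H., 1985. Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. J. Econometrics 29, 305–325.

Mammen, E., 1989. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. Ann. Statist. 17, 382–400.

Portnoy, S., 1985. Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. Ann. Statist. 13, 1403–1417.

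Sun, Q., Zhou, W.-X., Fan, J., 2020. Adaptive Huber regression. J. Amer. Statist. Assoc. 115, 254–265.

Vershynin, R., 2012. Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing: Theory and Applications. Cambridge University Press, pp. 210–268.

Zou, H., 2006. The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. 101, 1418–1429.
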